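# BERRY-ESSEEN BOUNDS FOR CONVEX STATISTICS: THE RATE IS THE BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex functionals of the empirical measure that have a non-degenerate subgradient at the true distribution. No smoothness is assumed. Under moment conditions of order $p\ge3$ on a single observation, the uniform Berry-Esseen bound, the non-uniform bound with weight $(1+|x|)^p$, and a bias of order $1/n$ are shown to be equivalent. Slower polynomial rates are characterized in the same way. We also obtain two-sided finite-sample inequalities, a criterion requiring only a finite variance, and an upper bound for the Studentized statistic. In the non-lattice case with three moments, a one-term Edgeworth expansion follows from joint weak convergence and uniform integrability of the rescaled remainder. Applications include a necessary and sufficient condition for $L$-statistics with monotone weights that are Lipschitz near the endpoints, and exact rates for smooth quadratic transport problems in dimensions two and three.

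*Key words and phrases:* Bias, convex functional, Edgeworth expansion, $L$-statistic, non-uniform Berry-Esseen bound, optimal transport, Studentization.

## 1. Introduction and Main Results

Let $X_1,X_2,\ldots$ be independent observations with common law $\mu$ on an arbitrary measurable space, and put $\mu_n=n^{-1}\sum_{i\le n}\delta_{X_i}$. Let $T$ be a real-valued convex function on a convex set of probability measures containing $\mu$ and all point masses. We suppose that $T(\sum w_i\delta_{x_i})$ is measurable in the $x_i$ for fixed weights, and call $T(\mu_n)$ a *convex statistic*. Our standing assumption is that $T$ has a subgradient $f$ at $\mu$,

$$T(\nu)\ge T(\mu)+\int f\,d(\nu-\mu)\quad\text{for all finitely supported }\nu,\tag{1}$$

with $0<\sigma^2=\operatorname{Var}f(X_1)<\infty$. The basic example is an optimal value $T(\nu)=\sup_\theta\int m_\theta\,d\nu$, where $f=m_{\theta_0}$ for a population maximizer $\theta_0$; see Shapiro (1991). Up to sign, this covers minimized empirical risks, maximized log-likelihoods, norms of sample means, transport costs and $L$-statistics with monotone weights.

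With $\alpha=(f-Ef(X_1))/\sigma$ we may write

$$T_n=\frac{\sqrt n\{T(\mu_n)-T(\mu)\}}{\sigma}=S_n+R_n,\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n\alpha(X_i),\qquad R_n\ge0.\tag{2}$$

Let $\rho_p=E|\alpha(X_1)|^p$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $p\ge3$ the linear part satisfies

$$|P(S_n\le x)-\Phi(x)|\le A(p)(1+|x|)^{-p}\rho_p\,n^{-1/2};\tag{3}$$

see Petrov (1995, Chapter 5). Necessary and sufficient conditions for its rate of convergence are given by Ibragimov (1966) and Hall (1982).

For general nonlinear statistics the available conditions are sufficient ones. The bounds of van Zwet (1984), Friedrich (1989) and Chen and Shao (2007) require control of the change in the remainder when one or two observations are replaced. So does the Studentized bound of Leung, Shao and Zhang (2023). Bentkus, Jing and Zhou (2009) and Jing, Liu, Wang and Zhou (2026) use moments of the Hoeffding components instead, but need a fixed Hoeffding order. Some such structure is needed: in Example 4.1 of Chen and Shao (2007), a remainder with mean absolute value $O(\varepsilon)$ causes an error of at least $\varepsilon^{2/3}/6$. Exact rates are known for Student's statistic (Hall and Wang (2004)) and, under moment conditions, for $U$-type statistics (Wang and Weber (2006)).

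Our starting point is Wang (2002), who extended (3) to $U$-statistics of degree two. He then treated $L$-statistics with Lipschitz weights by enclosing the remainder between a nonnegative quadratic form and its negative. This raises two questions: what property of the quadratic form makes the enclosure work, and what should replace the Lipschitz condition? The property turns out to be convexity, and for convex statistics the validity of (3) is decided by the bias.

Write

$$\Delta_n=\sup_x|P(T_n\le x)-\Phi(x)|,\qquad b_n=ER_n=\frac{\sqrt n\{ET(\mu_n)-T(\mu)\}}\sigma,\qquad r_n=E\min(1,R_n).$$

Call a sequence $\epsilon_n$ *admissible* if it is regularly varying with negative index and $\epsilon_n\ge n^{-1/2}$ for large $n$.

**Theorem 1.1.** *Assume that $\rho_p<\infty$ and $E|T(\delta_{X_1})|^p<\infty$ for some $p\ge3$. For every admissible $\epsilon_n$ the following are equivalent:*

(a) $b_n=O(\epsilon_n)$;

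(b) $\Delta_n=O(\epsilon_n)$;

(c) $\sup_x(1+|x|)^p|P(T_n\le x)-\Phi(x)|=O(\epsilon_n)$.

*If moreover $b_n\asymp\epsilon_n$ and $\sqrt n\epsilon_n\to\infty$, then the quantities in* (b) *and* (c) *have exact order $\epsilon_n$.*

Under these moment conditions, then, the rate $n^{-1/2}$ holds if and only if $ET(\mu_n)-T(\mu)=O(1/n)$. The theorem rests on the following inequalities. For any sequence $u_n$, put $u_n^*=u_{\lfloor n/2\rfloor}+u_{\lceil n/2\rceil}$.

**Theorem 1.2.** *There is an absolute constant $A$ such that, for all $n\ge2$,*

$$\Delta_n\le A(r_n^*+\rho_3n^{-1/2}),\qquad r_n\le A(\Delta_n^*+\rho_3n^{-1/2}).\tag{4}$$

*Furthermore, for all $p\ge3$ and real $x$,*

$$|P(T_n\le x)-\Phi(x)|\le\frac{A(p)(r_n^*+\rho_pn^{-1/2})}{(1+|x|)^p}+P\Big(R_n>\frac{1+|x|}2\Big).\tag{5}$$

One cannot replace $r_n^*$ by $r_n$ in (4). Take $\mu=N(0,1)$ and $T(\nu)=\max(\int y\,d\nu(y),-t/\sqrt n)$ with $t>0$. Then $\Delta_n=\Phi(-t)$, whereas $r_n\le\Phi(-t)/t$. Now let $n\to\infty$ and then $t\to\infty$.

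The upper bounds extend beyond convex statistics. Suppose that a statistic differs from $S_n$ by at most $\sqrt n\,\Gamma(\mu_n)$, where $\Gamma\ge0$ is convex and $\Gamma(\mu)=0$. It can then be enclosed by using the two convex functionals $\nu\mapsto\pm\int\alpha\,d\nu+\Gamma(\nu)$. This applies, for instance, to differences of convex functionals.

When only the variance is finite, the errors caused by $S_n$ and $R_n$ might conceivably cancel. The next theorem excludes this at admissible rates. Following Hall (1982), put

$$\tau_n=E\alpha^2I\{|\alpha|>\sqrt n\}+n^{-1/2}\big|E\alpha^3I\{|\alpha|\le\sqrt n\}\big|+n^{-1}E\alpha^4I\{|\alpha|\le\sqrt n\},\qquad\alpha=\alpha(X_1).$$

**Theorem 1.3.** *Under the standing assumption alone, and for every admissible $\epsilon_n$, we have $\Delta_n=O(\epsilon_n)$ if and only if $\tau_n+r_n=O(\epsilon_n)$.*

In applications $\sigma$ must be estimated. By convexity there are numbers $\hat f_1,\ldots,\hat f_n$ with sum zero such that

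$$T\Big(\sum_iw_i\delta_{X_i}\Big)\ge T(\mu_n)+\sum_iw_i\hat f_i\quad\text{for all probability vectors }w.\tag{6}$$

Make any measurable choice that is permuted along with the sample, for example the solution of least Euclidean norm. Then $\hat\sigma^2=n^{-1}\sum\hat f_i^2$ is the infinitesimal jackknife estimator. For an optimal value with a symmetric measurable sample maximizer $\hat\theta$, one may take it to be the sample variance of the $m_{\hat\theta}(X_i)$. Studentization needs no further assumption.

**Theorem 1.4.** *Let $\hat T_n=\sqrt n\{T(\mu_n)-T(\mu)\}/\hat\sigma$, with $\hat T_n=0$ if $\hat\sigma=0$. For all $n\ge2$,*

$$\sup_x|P(\hat T_n\le x)-\Phi(x)|\le A(r_n^*+\rho_3n^{-1/2}).$$

We next identify the leading term. Edgeworth expansions for symmetric statistics are usually derived from bounds on higher-order differences, as in Bentkus, Götze and van Zwet (1997). For convex statistics a limit theorem for the remainder is enough to give one term.

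**Theorem 1.5.** *Let $\rho_3<\infty$ and let $\epsilon_n$ be admissible. Assume that*

(a) *$\alpha(X_1)$ is non-lattice, or $\sqrt n\epsilon_n\to\infty$;*

(b) *$(S_n,R_n/\epsilon_n)\to(Z,R)$ in distribution, and $b_n/\epsilon_n\to ER<\infty$.*

*Then $q(x)=\phi(x)E(R\mid Z=x)$ has a bounded continuous version and, uniformly in $x$,*

$$P(T_n\le x)=\Phi(x)-\frac{E\alpha^3(X_1)}{6\sqrt n}(x^2-1)\phi(x)-\epsilon_nq(x)+o(\epsilon_n).\tag{7}$$

If $R$ is a quadratic form in variables jointly Gaussian with $Z$, then $q/\phi$ is a quadratic polynomial, as in the classical theory. In general it need not be a polynomial.

We give two applications. First let the $X_i$ be real, with distribution function $F$ and empirical distribution function $F_n$. Consider the $L$-statistic $\mathcal L(F_n)$, where $\mathcal L(G)=\int_0^1G^{-1}(s)J(s)\,ds$. Let $\sigma^2=\operatorname{Var}f(X_1)$ with $f(y)=-\int J(F(t))(I\{y\le t\}-F(t))\,dt$, and let $H_n$ be the distribution function of $\sqrt n\{\mathcal L(F_n)-\mathcal L(F)\}/\sigma$.

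**Theorem 1.6.** *Assume that*

(a) *$J$ is right-continuous, of bounded variation, and Lipschitz on $[0,2a]$ and $[1-2a,1]$ for some $0<a<1/4$;*

(b) *$E|X_1|^p<\infty$ for some $p\ge3$, and $\sigma>0$.*

*Let $0<\gamma\le1$ and put*

$$\omega(h)=\int_{[2a,1-2a]}\operatorname{Leb}\{t:|F(t)-s|<h\}\,|dJ|(s).$$

*If $\omega(h)=O(h^\gamma)$ as $h\downarrow0$, then $\sup_x(1+|x|)^p|H_n(x)-\Phi(x)|=O(n^{-\gamma/2})$. Conversely, if $J$ is monotone and $\sup_x|H_n(x)-\Phi(x)|=O(n^{-\gamma/2})$, then $\omega(h)=O(h^\gamma)$.*

The condition $\omega(h)=O(h)$ holds for every $F$ when $J$ is Lipschitz, which is the case of Wang (2002). It holds for every $J$ in (a) when $F^{-1}$ is Lipschitz on $[a,1-a]$; compare Bjerve (1977). It also allows both $J$ and $F^{-1}$ to be irregular.

For the second application let $W_2$ denote the quadratic Wasserstein distance. Central limit theorems centered at the population cost are known for smooth problems in dimension at most three (Manole, Balakrishnan, Niles-Weed and Wasserman (2024)). We find exact rates.

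**Theorem 1.7.** *Let $d\in\{2,3\}$, and let $\mu$ be the image of the uniform law on $[0,1]^d$ under a bi-Lipschitz map into $\mathbb R^d$. Let $\nu_0\ne\mu$ be the image of $\mu$ under $\nabla\varphi$, where $\varphi\in C^2(\mathbb R^d)$ and all eigenvalues of $\nabla^2\varphi$ lie in $[\lambda^{-1},\lambda]$ for some $\lambda\ge1$. Take $T(\nu)=W_2^2(\nu,\nu_0)$ and $f(x)=|x|^2-2\varphi(x)$. Then*

$$\Delta_n\asymp n^{-1/2}\log n\quad(d=2),\qquad\Delta_n\asymp n^{-1/6}\quad(d=3),$$

*and the same orders hold with the weight $(1+|x|)^p$ for every $p\ge3$. If $\mu$ is uniform on $[0,1]^2$ and $\nu_0$ is a translate of $\mu$, then $\Delta_n\sim\log n/(4\pi\sigma\sqrt{2\pi n})$.*

The proofs are given in Section 2. Convexity bounds $R_n$ by the sum of the remainders of two half-samples, and each of these is independent of half the data. Smoothing by an omitted block is familiar from the Fourier analysis of $U$-statistics (Callaert and Janssen (1978)); here it is applied directly to probabilities. The converse and the finer results use random permutations of the sample.

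Below, $A$ and $c$ are positive absolute constants and $A(p)$ depends only on $p$. Constants $C$ may depend on $T$, $\mu$, $p$ and the sequence $(\epsilon_n)$. All may change from line to line.

## 2. Proofs of Main Results

Write $\alpha_i=\alpha(X_i)$, $\xi_i=\alpha_i/\sqrt n$, $\beta_n=\rho_3/\sqrt n$ and

$$d_n=\sup_x|P(S_n\le x)-\Phi(x)|,\qquad Q_n=\sum_{i\le n}\xi_i^2,\qquad s_n^2=Q_n-S_n^2/n.$$

For a finite index set $I$ with empirical measure $\mu_I$, define

$$M(I)=|I|\sigma^{-1}\{T(\mu_I)-T(\mu)\}-\sum_{i\in I}\alpha_i,\qquad M(\emptyset)=0,$$

and put $M_n=M(\{1,\ldots,n\})=\sqrt nR_n$. By (1) and convexity,

$$0\le M(I\cup I')\le M(I)+M(I')\quad\text{for disjoint }I,I'.\tag{8}$$

For $n\ge2$, let $I_1$ consist of the first $n_1=\lfloor n/2\rfloor$ indices and $I_2$ of the remaining $n_2$. Put $L_j=\sum_{I_j}\xi_i$, $V_j=M(I_j)/\sqrt n$ and $B_n=L_1-(n_1/n)S_n=(n_2L_1-n_1L_2)/n$. Since $n_j\ge n/3$,

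$$S_n=L_1+L_2,\qquad R_n\le V_1+V_2,\qquad|L_j|\ge|S_n|/3-|B_n|.\tag{9}$$

The pairs $(L_1,V_1)$ and $(L_2,V_2)$ are independent, and $(L_j,V_j)$ has the law of $\sqrt{n_j/n}\,(S_{n_j},R_{n_j})$. For an interval $H$ of length $h$ and $y\ge0$, the definition of $d_n$ and (3) give

$$P(L_j\in H)\le A\min(1,h)+2d_{n_j},\tag{10}$$

$$P(L_j\in H,\ |L_j|\ge y)\le A(p)(1+y)^{-p}\{\min(1,h)+\rho_pn^{-1/2}\}.\tag{11}$$

For $p\ge3$, the von Bahr-Esseen and Marcinkiewicz-Zygmund inequalities give

$$E|Q_n-1|^{p/2}\le A(p)\rho_pn^{-1/2}.\tag{12}$$

With $\hat f$ as in (6), put $a_i=\hat f_i/\sigma-\alpha_i+S_n/\sqrt n$ and $D_n=(n^{-1}\sum a_i^2)^{1/2}$. Then $\sum a_i=0$. The triangle inequality and (6) yield

$$|\hat\sigma/\sigma-s_n|\le D_n,\qquad M(I)\ge\frac{|I|}nM_n+\sum_{i\in I}a_i\quad\text{for }I\subset\{1,\ldots,n\}.\tag{13}$$

**Lemma 2.1.** *Let $z_1,\ldots,z_n$ have sum zero and Euclidean norm $v$. Let $Y$ be the sum of $m$ of them, drawn without replacement. Then $EY=0$ and $EY^2\le(m/n)v^2$. There is an absolute constant $c_0>0$ such that $P(Y\ge c_0v)\ge c_0$ whenever $n/4\le m\le n/2$.*

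**Proof.** We have $EY=0$ and $EY^2=m(n-m)v^2/\{n(n-1)\}$, which is at least $3v^2/16$ in the stated range. Comparison with sampling with replacement (Hoeffding (1963, Theorem 4)) gives $EY^4\le4v^4$. Hence, if $v>0$,

$$2EY^+=E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}\ge cv.$$

The Paley-Zygmund inequality for $Y^+$ completes the proof.

Let $\mathcal E_n$ be the $\sigma$-field of events concerning $(X_1,X_2,\ldots)$ that are invariant under permutations of the first $n$ observations. Conditioning on $\mathcal E_n$ amounts to averaging over these permutations. Lemma 2.1 and (13) therefore give

$$E(B_n^2\mid\mathcal E_n)\le s_n^2/2\le Q_n/2,\qquad P(V_1\ge c_0D_n\mid\mathcal E_n)\ge c_0.\tag{14}$$

**Proof of Theorem 1.2.** Put

$$\pi_n(x)=P(S_n\le x)-P(T_n\le x)=P(S_n\le x<S_n+R_n).$$

By (9), $\pi_n(x)\le\sum_{j=1}^2P(|L_1+L_2-x|\le2V_j)$. In the $j$th term, condition on $(L_j,V_j)$ and apply (10) to the other half. This gives

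$$\Delta_n\le d_n+2d_n^*+Ar_n^*.\tag{15}$$

For the converse, note that $\pi_m\le\Delta_m+d_m$. By Fubini's theorem, for every $z$,

$$E[\min(1,R_m);\,z\le S_m\le z+21]\le\int_z^{z+22}\pi_m(x)\,dx\le22(\Delta_m+d_m).\tag{16}$$

On $\{Q_n\le2\}$ we have $P(|B_n|\le2\mid\mathcal E_n)\ge3/4$ by (14). As $R_n$ is $\mathcal E_n$-measurable,

$$E[\min(1,R_n);\,Q_n\le2]\le\tfrac43\sum_{j=1}^2E[\min(1,V_j);\,|B_n|\le2].$$

Given the other half, the condition $|B_n|\le2$ confines $\sqrt{n/n_j}\,L_j$ to an interval of length at most $12\sqrt3<21$. So (16) yields

$$r_n\le P(Q_n>2)+A(\Delta_n^*+d_n^*).\tag{17}$$

Now (4) follows from (15), (17), (3) and (12).

To prove (5), let $y=1+|x|$. Since $\rho_3\le\rho_p$, (4) allows us to assume $y\ge48$. By (12), $P(Q_n>(y/24)^2)\le A(p)y^{-p}\rho_pn^{-1/2}$. In view of (3), it remains to bound the probability of

$$G=\{|S_n-x|\le R_n\le y/2,\ Q_n\le(y/24)^2\}\in\mathcal E_n.$$

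On $G$ we have $|S_n|\ge y/4$ and $P(|B_n|\le y/24\mid\mathcal E_n)\ge1/2$. If $G$ occurs and $|B_n|\le y/24$, then (9) shows that both $|L_1|$ and $|L_2|$ are at least $y/24$. Hence (11) gives

$$P(G)\le2\sum_{j=1}^2P(|L_1+L_2-x|\le2V_j,\ |L_{3-j}|\ge y/24)\le A(p)y^{-p}(r_n^*+\rho_pn^{-1/2}).$$

This proves Theorem 1.2.

**Proof of Theorem 1.1.** The assumptions give $EM_1^p<\infty$. The following lemma controls the tail of $R_n$.

**Lemma 2.2.** *If $EM_1^p<\infty$ for some $p\ge3$, and $r_n=O(n^{-\kappa})$ for some $0<\kappa\le1$, then*

$$\sup_{x\ge1/2}x^pP(R_n>x)=O(n^{-1/2}).$$

**Proof.** If $2m\le k\le4m$, then (13) at sample size $k$ and Lemma 2.1 give $P(M_m\ge M_k/4\mid\mathcal E_k)\ge c_0$. The event that $k$ is the largest index in $[2m,4m]$ with $M_k>t$ belongs to $\mathcal E_k$. Summing over $k$, we obtain

$$P\Big(\max_{2m\le k\le4m}M_k>t\Big)\le c_0^{-1}P(M_m>t/4).\tag{18}$$

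Put $u_n(x)=P(\max_{k\le n}M_k>x\sqrt n)$ and fix $x_0>0$. Since $M_k\le\sum_{i\le k}M(\{i\})$, Markov's inequality shows that the indices $k\le4n^{1/4}$ contribute $O(n^{-1/4})$ to $u_n(x_0)$. The other indices are covered by $O(\log n)$ intervals $[2m,4m]$ with $n^{1/4}\le m\le n$. By (18), each interval contributes at most $c_0^{-1}P(R_m>x_0/4)=O(n^{-\kappa/4})$. Thus $u_n(x_0)=O(n^{-\kappa/5})$.

Markov's inequality also gives $u_n(x)\le\sqrt nEM_1/x$. With $\theta=\kappa/10$ it follows that

$$u_n(x)\le u_n(x_0)^{1-\theta}(\sqrt nEM_1/x)^\theta=O\big((nx)^{-\theta}\big)\quad\text{uniformly in }x\ge x_0.\tag{19}$$

We finish with the stopping argument of Hoffmann-Jørgensen (1974). Cut the indices into consecutive blocks, closing a block as soon as its value of $M$ exceeds $t\sqrt n$. By the strong Markov property, $j$ blocks are closed by time $n$ with probability at most $u_n(t)^j$. If fewer are closed, and $M(\{i\})\le t\sqrt n$ for all $i\le n$, then (8) gives $R_n\le2jt$. Therefore

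$$P(R_n>2jt)\le n^{1-p/2}t^{-p}EM_1^p+u_n(t)^j.$$

Take an integer $j\ge p/\theta$ and $t=x/(2j)$, and use (19) with $x_0=1/(4j)$. This proves the lemma.

By (4), statement (b) is equivalent to $r_n=O(\epsilon_n)$. This follows from (a), since $r_n\le b_n$. Conversely, if $r_n=O(\epsilon_n)$, then Lemma 2.2 applies. Together with (5) it gives (c). It also gives

$$b_n=r_n+\int_1^\infty P(R_n>x)\,dx=r_n+O(n^{-1/2}),$$

and hence (a). Clearly (c) implies (b). Under the conditions of the last assertion, (4) at sample size $2n$ gives $\Delta_n\ge c\,b_{2n}-O(n^{-1/2})$, which is the required lower bound. This proves Theorem 1.1.

**Proof of Theorem 1.3.** It is known that $d_n=O(\tau_n+n^{-1/2})$ (Hall (1982, Chapter 2)). So sufficiency follows from (15). For necessity we need a one-sided form of Hall's lower bound. The function $\Lambda$ in its proof is a smoothed version of his leading term.

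**Lemma 2.3.** *If $e_n=\sup_x\{\Phi(x)-P(S_n\le x)\}$, then $\tau_n\le A(e_n+\tau_n^2+n^{-1})$.*

**Proof.** Write $\xi=\xi_1$ and $\ell(t)=nE(e^{\mathrm it\xi}-1-\mathrm it\xi+t^2\xi^2/2)$. Taylor's formula gives $|\ell(t)|\le A\tau_n(t^2+t^4)$. With $v=nE\min(\xi^2,\xi^4)$, we also have

$$\operatorname{Re}\ell(1)\ge cv,\qquad\big|\operatorname{Im}\ell(1)+nE\xi^3I\{|\xi|\le1\}/6\big|\le Av.$$

Hence $|\ell(1)|\ge c\tau_n$. Let $G(x)=\Phi(x/\sqrt2)$ and

$$\Lambda(x)=nE\{G(x-\xi)-G(x)+\xi G'(x)-\xi^2G''(x)/2\}.$$

Expand to fourth order on $\{|\xi|\le1\}$ and to second order on $\{1<|\xi|\le|x|/2\}$, and bound the terms separately on the remaining event. This gives $|\Lambda(x)|\le A\tau_n/(1+x^2)$. The Fourier transform of $\Lambda$ is $\mathrm i\ell(t)e^{-t^2}/t$. Consequently $\int\Lambda=0$ and $\int|\Lambda|\ge c\tau_n$.

Put $z=Ee^{\mathrm it\xi}$, so that $n(z-1)=\ell(t)-t^2/2$ has nonpositive real part. Then

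$$|z^n-e^{n(z-1)}|\le t^4/(8n),\qquad|e^{n(z-1)}-e^{-t^2/2}\{1+\ell(t)\}|\le|\ell(t)|^2/2.$$

If $Z'$ is an independent standard normal variable, Fourier inversion now gives

$$\sup_x|P(S_n+Z'\le x)-G(x)-\Lambda(x)|\le A(\tau_n^2+n^{-1}).$$

But $P(S_n+Z'\le x)\ge G(x)-e_n$. So $\Lambda^-\le e_n+A(\tau_n^2+n^{-1})$, and for every $K>0$,

$$c\tau_n\le\int|\Lambda|=2\int\Lambda^-\le AK(e_n+\tau_n^2+n^{-1})+A\tau_n/K.$$

Taking $K$ to be a large absolute constant proves the lemma.

Suppose that $\Delta_n=O(\epsilon_n)$. Since $S_n\le T_n$, we have $e_n\le\Delta_n$. Also $\tau_n\to0$ by dominated convergence. So Lemma 2.3 gives $\tau_n=O(\epsilon_n)$, and hence $d_n=O(\epsilon_n)$. Truncation and Chebyshev's inequality give

$$P(Q_n>2)\le nP(|\xi_1|>1)+nE\xi_1^4I\{|\xi_1|\le1\}\le\tau_n.$$

Now (17) yields $r_n=O(\epsilon_n)$. This proves Theorem 1.3.

**Proof of Theorem 1.4.** We may assume $\beta_n\le1/16$, so that $n\ge256$. Bentkus and Götze (1996) proved that Student's statistic satisfies $\sup_x|P(S_n/s_n\le x)-\Phi(x)|\le A\beta_n$. We compare $\hat T_n$ with it. Put $y=1+|x|$ and

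$$G=\{|s_n-1|\le1/4,\ D_n\le1/4,\ R_n\le1\},\qquad G_x=G\cap\{|S_n-xs_n|\le R_n+|x|D_n\}.$$

By (14), $P(D_n>1/4)\le c_0^{-1}P(V_1>c_0/4)$. Together with (9), (12) and $ES_n^2=1$, this gives $P(G^c)\le A(r_n^*+\beta_n)$. By (13), the events $\{\hat T_n\le x\}$ and $\{S_n/s_n\le x\}$ agree on $G\setminus G_x$. It therefore suffices to bound $P(G_x)$.

On $G_x$ we have $|S_n|\ge|x|/2-1$, so $P(G_x)\le Ay^{-2}$. Hence we may assume $y\beta_n\le1/16$.

Let $\zeta_i=\xi_i-x\xi_i^2/2$. We claim that, for $k\ge n/8$ and $h\ge0$,

$$\sup_zP\Big(z\le\sum_{i\le k}\zeta_i\le z+h\Big)\le A\{\min(1,h)+\beta_n\}.\tag{20}$$

It is enough to consider $h\ge8\beta_n$. Esseen's concentration inequality (Petrov (1995, Chapter 2)) bounds the left side by $Ah\{kE\min((\zeta_1-\zeta_2)^2,h^2)\}^{-1/2}$. On the event $\Omega=\{|\alpha_1|,|\alpha_2|\le8\rho_3\}$ we have $|x(\xi_1+\xi_2)/2|\le1/2$, and so $\min(|\zeta_1-\zeta_2|,h)\ge|\xi_1-\xi_2|/2$. Moreover

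$$E[(\alpha_1-\alpha_2)^2;\Omega]\ge2-2E[\alpha_1^2+1;\,|\alpha_1|>8\rho_3]\ge1.$$

This proves (20).

Next, $(1+Q_n)/2-s_n=(s_n-1)^2/2+S_n^2/(2n)\le(Q_n-1)^2+2S_n^2/n$. Thus on $G_x$,

$$\Big|\sum_{i\le n}\zeta_i-\frac x2\Big|\le y\{R_n+D_n+(Q_n-1)^2+2S_n^2/n\}.$$

Define $U_j=V_j+\{\sum_{I_j}(\xi_i^2-1/n)\}^2+L_j^2/n$. This depends only on the $j$th half, and (12) gives $E\min(1,U_j)\le r_n^*+A\beta_n$.

Let $K=(2/c_0)^{1/2}$. By (14), on $G_x\in\mathcal E_n$ the event $\{V_1\ge c_0D_n,\ |B_n|\le K\}$ has conditional probability at least $c_0/2$. Using (9), we obtain

$$P(G_x)\le A\sum_{j=1}^2P\Big(\Big|\sum_{i\le n}\zeta_i-\frac x2\Big|\le AyU_j,\ |L_{3-j}|\ge\frac{|x|}6-K-1\Big).$$

Split $I_{3-j}$ into two parts of size at least $n/8$. The second inequality forces $|\sum\xi_i|\ge(|x|/6-K-1)/2$ on one part, an event of probability at most $Ay^{-2}$. Condition on that part and on $I_j$, and apply (20) to the other part. It follows that

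$$P(G_x)\le Ay^{-2}\sum_{j=1}^2\{E\min(1,yU_j)+\beta_n\}\le A(r_n^*+\beta_n).$$

This proves Theorem 1.4.

**Proof of Theorem 1.5.** Let $\Psi_n$ be the sum of the first two terms on the right of (7). Then $P(S_n\le x)=\Psi_n(x)+o(\epsilon_n)$ uniformly, by (3) or by Esseen's expansion (Feller (1971, Section XVI.4)). So we must show that $\pi_n/\epsilon_n\to q$ uniformly. We do this by comparing $R_n$ with the remainders of a slightly smaller and a slightly larger sample.

For a random variable $U$, put $\pi_n(x;U)=P(S_n\le x)-P(S_n+\epsilon_nU\le x)$. Call a sequence $U_n$ of functions of $(X_1,X_2,\ldots)$ *$\eta$-invariant* if there are $k_n\sim\eta n$ disjoint pairs $(j,j')$, with $j\le n<j'$, such that interchanging $X_j$ and $X_{j'}$ in any pair leaves $U_n$ unchanged.

**Lemma 2.4.** *Assume $\rho_3<\infty$ and* (a). *Let $U_n$ be uniformly bounded and $\eta$-invariant for some $\eta>0$, and suppose that $(S_n,U_n)\to(Z,U)$ in distribution. Then the measure $E[U;Z\in dx]$ has a continuous density $q_U$ with $|q_U|\le\eta^{-1/2}E|U|$, and $\pi_n(\cdot\,;U_n)/\epsilon_n\to q_U$ uniformly. The same holds along subsequences.*

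**Proof.** Let $\Pi_n(t)=\prod|\cos\{t(\xi_j-\xi_{j'})/2\}|$, the product being over the pairs. Averaging over the interchanges gives, for bounded $h$,

$$|Eh(U_n)e^{\mathrm itS_n}|\le E|h(U_n)|\Pi_n(t).\tag{21}$$

For fixed $t$, the law of large numbers and the finite variance give $\Pi_n(t)\to e^{-\eta t^2/4}$ in probability. So $\chi(t)=EUe^{\mathrm itZ}$ satisfies $|\chi(t)|\le E|U|e^{-\eta t^2/4}$. By inversion, $q_U$ exists, obeys the stated bound, vanishes at infinity and has a bounded derivative.

The Fourier transform of $\pi_n(\cdot\,;U_n)/\epsilon_n$ is

$$\chi_n(t)=E\Big[\frac{e^{\mathrm it\epsilon_nU_n}-1}{\mathrm it\epsilon_n}\,e^{\mathrm itS_n}\Big],$$

which tends to $\chi(t)$. Let $g$ be the characteristic function of $\alpha_1$, and suppose $|U_n|\le K$. By (21) and the Cauchy-Schwarz inequality,

$$|\chi_n(t)|\le KE\Pi_n(t)\le K\{(1+|g(t/\sqrt n)|^2)/2\}^{k_n/2}.$$

Fix $L>0$. Under either alternative in (a), there is $c_1>0$ such that $|g(u)|^2\le1-c_1u^2$ for $|u|\le L/(\sqrt n\epsilon_n)$ and large $n$. Dominated convergence then gives $\int_{|t|\le L/\epsilon_n}|\chi_n-\chi|\,dt\to0$. The smoothing inequality (Feller (1971, Section XVI.3, Lemma 1)) yields

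$$\begin{aligned}\sup_x|P(S_n+\epsilon_nU_n\le x)-\Psi_n(x)+\epsilon_nq_U(x)|\le{}&2\sup_x|P(S_n\le x)-\Psi_n(x)|+\epsilon_n\int_{|t|\le L/\epsilon_n}|\chi_n-\chi|\,dt\\&+\frac{A\epsilon_n}L\sup|\Psi_n'-\epsilon_nq_U'|.\end{aligned}$$

Divide by $\epsilon_n$, and let $n\to\infty$ and then $L\to\infty$. This proves the lemma.

Fix $K\ge2$, and put $O_x=\{x-K\epsilon_n<S_n\le x\}$. If events $G_n$ have $\eta$-invariant indicators, then Lemma 2.4, applied to $U_n=KI\{G_n\}$ along subsequences, gives

$$\limsup_n\epsilon_n^{-1}\sup_xP(O_x\cap G_n)\le K\eta^{-1/2}\limsup_nP(G_n).\tag{22}$$

*Step 1: truncation.* By (b), the variables $R_n/\epsilon_n$ are uniformly integrable for large $n$. Hence so are $V_j/\epsilon_n$ and, by (14), $D_n/\epsilon_n$. Put $Y_k=\min(K,R_k/\epsilon_k)$. The argument for (15) gives

$$0\le\pi_n(x)-\pi_n(x;Y_n)\le A\sum_{j=1}^2E[V_j+\beta_n;\,V_j>K\epsilon_n/2].\tag{23}$$

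After division by $\epsilon_n$, the right side tends to zero as $K\to\infty$, uniformly in large $n$.

*Step 2: changing the sample size.* Let $0<\eta<1/2$, $m=\lfloor(1-\eta)n\rfloor$ and $N=\lfloor n/(1-\eta)\rfloor$. We show that, for every $\kappa>0$,

$$\lim_{\eta\downarrow0}\limsup_n\epsilon_n^{-1}\sup_x\{P(O_x,\,Y_m<Y_n-\kappa)+P(O_x,\,Y_n<Y_N-\kappa)\}=0.\tag{24}$$

Let $(k,l)$ be $(m,n)$ or $(n,N)$, and compute the $a_i$ from the sample of size $l$. By (13),

$$\frac{R_k}{\epsilon_k}\ge\frac{\sqrt k\,\epsilon_l}{\sqrt l\,\epsilon_k}\,\frac{R_l}{\epsilon_l}-\frac1{\sqrt k\,\epsilon_k}\sum_{k<i\le l}a_i.$$

The index of regular variation of $\epsilon_n$ lies in $[-1/2,0)$. So for large $n$ the first factor on the right exceeds $1-2\eta$, and $\sqrt k\epsilon_k\ge\sqrt l\epsilon_l/2$. If $\eta\le\kappa/(4K)$, the event $Y_k<Y_l-\kappa$ therefore forces $\sum_{k<i\le l}a_i>\kappa\sqrt l\epsilon_l/4$.

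Split $(k,l]$ into two nearly equal parts $H_1$ and $H_2$. Then one of the events $G^{(s)}=\{\sum_{H_s}a_i>\kappa\sqrt l\epsilon_l/8\}$, $s=1,2$, must occur. By Lemma 2.1,

$$P(G^{(s)}\mid\mathcal E_l)\le\min\{1,\ 64\eta D_l^2/(\kappa\epsilon_l)^2\}.\tag{25}$$

Suppose first that $l=n$. Then $O_x\in\mathcal E_n$, so (25) and (14) give

$$P(O_x\cap G^{(s)})\le64\eta^{1/3}\kappa^{-2}P(O_x)+c_0^{-1}P(O_x,\ V_1>c_0\eta^{-1/3}\epsilon_n).$$

By (10), the conditional probability of $O_x$ given the first half is at most $CK\epsilon_n$. Since $EV_1\le C\epsilon_n$, the right side is at most $CK(1+\kappa^{-2})\eta^{1/3}\epsilon_n$.

Suppose next that $l=N$. The event $G^{(s)}$ is unchanged when an observation in $H_{3-s}$ is interchanged with one of the first $n$. Its indicator is thus $(\eta/2)$-invariant, and (22) applies. With $\tilde D_N=8D_N/(\kappa\epsilon_N)$, (25) gives

$$\eta^{-1/2}P(G^{(s)})\le E[\tilde D_N\min(1,\sqrt\eta\,\tilde D_N)].$$

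By uniform integrability this tends to zero with $\eta$, uniformly in large $N$. This proves (24).

*Step 3: passing to the limit.* Directly from the definitions,

$$\pi_n(x;Y_N-\kappa)-P(O_x,Y_n<Y_N-\kappa)\le\pi_n(x;Y_n)\le\pi_n(x;Y_m+\kappa)+P(O_x,Y_m<Y_n-\kappa).\tag{26}$$

Both $Y_m$ and $Y_N$ are $\eta$-invariant, using the pairs $(n+1-j,n+j)$ for $1\le j\le n-m$.

The pairs $(S_n,Y_m)$ and $(S_n,Y_N)$ have the same limit in distribution, namely $(\sqrt{1-\eta}\,Z+\sqrt\eta\,Z',\min(K,R))$, where $Z'$ is standard normal and independent of $(Z,R)$. For $Y_m$ this follows from independence. For $Y_N$, note that given $\mathcal E_N$, the variable $S_n-\sqrt{n/N}\,S_N$ is a centered sum sampled without replacement. Its conditional law tends almost surely to $N(0,\eta)$ by the theorem of Erdős and Rényi (1959), whose Lindeberg condition follows from the strong law.

By Lemma 2.4 there is therefore one bounded continuous function $q_{K,\eta}$ such that, uniformly,

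$$\pi_n(\cdot\,;Y_m+\kappa)/\epsilon_n\to q_{K,\eta}+\kappa\phi,\qquad\pi_n(\cdot\,;Y_N-\kappa)/\epsilon_n\to q_{K,\eta}-\kappa\phi.$$

Choose $K$ large, then $\kappa$ small, then $\eta$ small. By (23), (24) and (26), $\limsup_n\sup_x|\pi_n(x)/\epsilon_n-q_{K,\eta}(x)|$ can be made arbitrarily small. Hence $\pi_n/\epsilon_n$ converges uniformly to a bounded continuous function $q$. Finally, for continuous $h$ with compact support, uniform integrability gives

$$\int hq=\lim_nE\Big[\epsilon_n^{-1}\int_{S_n}^{S_n+R_n}h(x)\,dx\Big]=E[Rh(Z)].$$

This identifies $q$ and proves Theorem 1.5.

**Proof of Theorem 1.6.** For $G$ with finite mean,

$$\mathcal L(G)-\mathcal L(F)=-\int\{\psi(G(t))-\psi(F(t))\}\,dt,\qquad\psi(u)=\int_0^uJ(s)\,ds;$$

see Serfling (1980, p. 265). Define $k(s;v,u)=(v-s)^+$ for $s>u$, and $k(s;v,u)=(s-v)^+$ for $s\le u$. Then $\psi(v)-\psi(u)-J(u)(v-u)=\int k(s;v,u)\,dJ(s)$. Put

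$$\Gamma(G)=\iint k(s;G(t),F(t))\,|dJ|(s)\,dt,\qquad T_\pm(G)=\pm\int f\,dG+\Gamma(G).$$

The functional $\Gamma$ is convex and nonnegative, and $\Gamma(F)=0$. In place of the quadratic enclosure in Wang (2002) we have

$$-T_-(G)\le\mathcal L(G)-\mathcal L(F)\le T_+(G),$$

with equality on one side when $J$ is monotone. Since $k\le|v-u|$, we have $|f(y)|+\Gamma(\delta_y)\le C(|y|+E|X_1|)$. So Theorem 1.1 applies to $T_\pm$, and it suffices to show that

$$E\Gamma(F_n)=O(n^{-(1+\gamma)/2})\quad\text{if and only if}\quad\omega(h)=O(h^\gamma).\tag{27}$$

Let $nB$ be binomial with parameters $n$ and $u$, and put

$$k_n(s,u)=Ek(s;B,u)=\int_{|s-u|}^\infty P\{\pm(B-u)>z\}\,dz,$$

with the plus sign when $s>u$. Then $E\Gamma(F_n)=\iint k_n(s,F(t))\,|dJ|(s)\,dt$. We have $\int_0^1k_n(s,u)\,ds=u(1-u)/(2n)$, and $k_n(s,u)\le u(1-u)/(an)$ when $|s-u|\ge a$. Since $\int F(1-F)\,dt<\infty$, the regions $s\notin[2a,1-2a]$ and $|s-F(t)|\ge a$ contribute $O(1/n)$. In the remaining region, Hoeffding's inequality and Fubini's theorem give

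$$E\Gamma(F_n)\le O(1/n)+\int_0^\infty e^{-2nz^2}\omega(\min(z,a))\,dz.$$

As $\omega(a)<\infty$, this proves sufficiency in (27).

For necessity, let $s\in[2a,1-2a]$ and $|u-s|<n^{-1/2}\le a$. By the Berry-Esseen theorem, $P\{\pm(B-u)>2n^{-1/2}\}\ge c(a)>0$ for large $n$, uniformly in such $u$. Thus $k_n(s,u)\ge c(a)n^{-1/2}$, and

$$E\Gamma(F_n)\ge c(a)n^{-1/2}\omega(n^{-1/2}).$$

Since $\omega$ is nondecreasing, (27) follows. This proves Theorem 1.6.

**Proof of Theorem 1.7.** The functional $T$ is convex because mixtures of couplings are couplings. Put $D(x,z)=\varphi(x)-\varphi(z)-\nabla\varphi(z)\cdot(x-z)$. Then $|x-\nabla\varphi(z)|^2=f(x)+h(z)+2D(x,z)$ for a function $h$ of $z$ alone, and $2D(x,z)$ lies between $\lambda^{-1}|x-z|^2$ and $\lambda|x-z|^2$. Since $\nabla\varphi$ is a bijection, minimizing over couplings of $\nu$ and $\mu$ gives

$$\lambda^{-1}W_2^2(\nu,\mu)\le T(\nu)-T(\mu)-\int f\,d(\nu-\mu)\le\lambda W_2^2(\nu,\mu).\tag{28}$$

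This is essentially the stability inequality of Manole et al. (2024), and it implies (1).

The support of $\mu$ is compact and is the closure of its interior. If $f$ were constant on it, then $\nabla\varphi$ would be the identity there, contradicting $\nu_0\ne\mu$. So $\sigma>0$, and the moment conditions of Theorem 1.1 hold for every $p$.

For the uniform law on the cube, $EW_2^2(\mu_n,\mu)$ has exact order $n^{-1}\log n$ if $d=2$ and $n^{-2/3}$ if $d=3$; see Ajtai, Komlós and Tusnády (1984) and Ledoux (2019). Bi-Lipschitz maps preserve these orders. By (28), $b_n\asymp n^{-1/2}\log n$ and $b_n\asymp n^{-1/6}$ respectively, and Theorem 1.1 gives the stated orders.

For the last assertion we may take $\lambda=1$, so that $R_n=\sqrt nW_2^2(\mu_n,\mu)/\sigma$. Ambrosio, Stra and Trevisan (2019) proved that $EW_2^2(\mu_n,\mu)\sim\log n/(4\pi n)$ on the unit square. The variable $W_2(\mu_n,\mu)$ is an $n^{-1/2}$-Lipschitz function of the sample, so the Poincaré inequality on the cube bounds its variance by $1/n$. Hence condition (b) of Theorem 1.5 holds with $R=1$ and $\epsilon_n=\log n/(4\pi\sigma\sqrt n)$. Then $q=\phi$, and (7) gives $\Delta_n\sim\epsilon_n/\sqrt{2\pi}$. This proves Theorem 1.7.
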